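# ONE PRICE LOSES TWICE AS MUCH: EXACT GUARANTEES FOR MULTI-CAPABILITY DATA SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much is lost when data for several capabilities are ranked by a single number? For payoffs in an ε-cone around a positive direction $v$, Anonymous (2026) showed that a fixed linear price keeps a share $((v_{\min}-\varepsilon)/(v_{\min}+\varepsilon))^2$ of every capability's best gain, and left the sharp constant open. We determine the exact share of every price, and the best share of any score, linear or not. The formulas hold for every number of capabilities, direction and budget, up to the cone radius beyond which no rule has a guarantee. We then go beyond scores. The best price keeps $(1-\tau)/(1+\tau)$ for an explicit $\tau<1$, while swapping examples to improve one quadratic potential keeps $(1-\tau/B)/(1+\tau)$ at budget $B$. This bound is optimal for every pair $(\tau,B)$. In every such cone, as the budget grows, the least worst-case loss of any rule tends to exactly half that of the best price. An additive version covers arbitrary signed payoffs.

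## 1 INTRODUCTION

Gradient-based data selection gives each candidate a vector of predicted improvements, one per target capability. Practical rules reduce these vectors to a selection by averaging, maximizing or taking turns (Xia et al., 2024; Ivison et al., 2025; Dai et al., 2025). The main theorem of Anonymous (2026) says when the choice of rule matters little. Five common rules agree at rank one. Within distance $\varepsilon<v_{\min}$ of a direction $v$, a fixed price loses at most about $4\varepsilon/v_{\min}$ of any capability's best gain. For two capabilities, an example loses $c\,\varepsilon/v_{\min}$ with $c\in[1/\sqrt2,1]$. That paper lists the gap between these constants as open. Its theorem also does not identify the best price, or say whether another kind of rule has a better guarantee.

We answer these questions under the same cone hypothesis, on a larger range of ε. **In the worst case and at large budgets, the best linear price loses exactly twice as much as the best selection.** There are three findings.

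- **Prices and scores have exact guarantees.** The cone turns the capabilities into points of a hyperbolic space. Their circumradius determines the guarantee of the best price, and their diameter that of the best score (Theorem 1(a,b)). In particular, the sharp replacement for the constant 4 is $2\sqrt2$ for an arbitrary price and $2$ for mean influence.
- **Swaps halve the loss, and nothing does better.** A local search loses at most $(B+1)/(2B)$ times the worst-case loss of the best price. No rule achieves a factor below $1/2$ (Theorems 1(c) and 2). The search keeps more than $(B-1)/(2B)$ on every capability, however many there are, even in cones where every score has a guarantee close to zero.
- **The factor two survives negative payoffs.** Multiplicative guarantees end once the cone leaves the non-negative orthant (Theorem 1(d)). Additive guarantees with the same structure hold for every payoff matrix (Theorem 3).

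All proofs are in Appendix A.

## 2 Related work

**Scores for data selection.** We take the model, the cone, coverage and completeness from Anonymous (2026). Bai & Zhi (2026) compute an exact gap between top-$B$ scoring and adaptive coverage in a model with latent modes. Their argument, like our impossibility result for scores, uses that a score cannot separate identical candidates. Their utility has diminishing returns, whereas ours is additive on each capability.

**Several objectives.** Bazgan et al. (2019) and Helfrich et al. (2023) study how well families of scalarizations approximate a Pareto set. Here a single set must approximate all optima at once. Baharav et al. (2026) use a spherical mean to choose one linear ranking for many voters, with an ordinal guarantee on random items. Our selection problem is also an allocation of indivisible public goods (Fain et al., 2018; Garg et al., 2021). For unrestricted non-negative payoffs, a pool of copies of the $K$ coordinate vectors rules out any share above $1/K$.

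**Geometry and local search.** The distance we use is classical: it is half of Hilbert's projective metric on a Lorentz cone (see Lemmens & Nussbaum, 2013). Comparing radius with diameter goes back to Jung (1901), and Nielsen & Hadjeres (2015) treat hyperbolic enclosing balls. Two works are closest to our swap rule. Fain et al. (2018) derive guarantees for all agents from a local optimum of one potential, a smoothed Nash welfare. Cevallos et al. (2016) show that swaps approximately maximize a quadratic diversity objective of negative type, with relative error $O(1/B)$. Our last step is a certificate of the kind used in the S-procedure (Pólik & Terlaky, 2007). Our contributions are the exact guarantees, the potential, and its sharp analysis at finite budget.

## 3 Prices, scores and sets

**Payoffs.** A pool is a list of $N\ge B$ candidates $z$ with payoffs $r(z)\in\mathbb R^K$, where $K\ge2$. Payoffs may repeat. Write $r(S)=\sum_{z\in S}r(z)$ and

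$$b_k=\max_{|S|=B}r_k(S),\qquad \operatorname{cov}(S)=\min_{k:\,b_k>0}\frac{r_k(S)}{b_k}.$$

The fractional ceiling $c^\star$ is the largest coverage of a weighting in $[0,1]^N$ of total weight $B$.

Fix a unit vector $v$ with $0<v_1\le\dots\le v_K$, so that $v_1=v_{\min}$. We call $v$ *diagonal* if its entries are equal. The ε-cone is

$$\mathcal C=\{a u:\ a>0,\ \|u\|=1,\ \|u-v\|\le\varepsilon\}.$$

Its half-angle is $\phi=2\arcsin(\varepsilon/2)$, and we put $s=\sin\phi$. The cone first touches the boundary of the orthant at

$$\varepsilon_\star=2\sin\big(\tfrac12\arcsin v_1\big)>v_1 .$$

**Definition 1 (Three guarantees).** A *price* is a vector $q\ge0$, $q\ne0$, and $S_q$ is the top-$B$ set of $q^\top r$. A *score* is any real function of a candidate's payoff; the function may depend on the pool. Ties go to the earlier candidate. With infima over all pools in $\mathcal C$, let

$$\kappa(q)=\inf\operatorname{cov}(S_q),\qquad \kappa_{\rm price}=\sup_q\kappa(q),$$

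$$\kappa_{\rm score}=\sup_{f}\,\inf\operatorname{cov}(\text{top-}B\text{ set of }f),\qquad \kappa_{\rm set}(B)=\inf\max_{|S|=B}\operatorname{cov}(S).$$

Thus $\kappa_{\rm set}(B)$ is the best guarantee of any selection rule.

### 3.1 The geometry of prices

Let $0<\varepsilon<\varepsilon_\star$, so that $s<v_1$. The matrix $G=vv^\top-s^2I$ then has positive entries. For prices $q,q'$ define

$$|q|=\sqrt{q^\top Gq},\qquad \cosh d(q,q')=\frac{q^\top Gq'}{|q|\,|q'|},\qquad w_k=|e_k|=\sqrt{v_k^2-s^2}. \tag{1}$$

The function $d\ge0$ is the hyperbolic distance between rays. For $j\ne k$ we have $\cosh d(e_j,e_k)=(v_j/w_j)(v_k/w_k)$. Since $v_k/w_k$ decreases in $v_k$, the largest of these distances is $d_{12}=d(e_1,e_2)$.

The *central price* $q^\circ$ and the *spread* $\tau$ are given by

$$q^\circ_k=(v_k-\theta w_k)^+,\qquad v^\top q^\circ=s^2,\qquad \tau=\sqrt{1-\frac{w^\top q^\circ}{s^2\theta}}. \tag{2}$$

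The middle equation determines $\theta>0$ uniquely, because its left side falls continuously from 1 to 0 and is strictly decreasing while positive. Lemma 2 shows that $0<\tau<1$. It also shows that the smallest ball containing $e_1,\dots,e_K$ has centre $q^\circ$ and radius $\operatorname{artanh}\tau$. For diagonal $v$, the central price is uniform and $\tau=\sqrt{K-1}\tan\phi$.

### 3.2 How much does one score lose?

**Theorem 1 (Exact cone guarantees).** *Let $K\ge2$ and $B\ge1$. In (a) to (c), let $0<\varepsilon<\varepsilon_\star$.*

(a) Prices. *Every price satisfies*

$$\kappa(q)=\exp\big(-2\max_k d(q,e_k)\big).$$

*The smallest value is $e^{-2d_{12}}$, attained at $e_1$. The largest is attained at $q^\circ$ and equals*

$$\kappa_{\rm price}=\frac{1-\tau}{1+\tau}.$$

(b) Scores. *The score $f(r)=\max_k r_k/w_k$ is optimal, and*

$$\kappa_{\rm score}=e^{-d_{12}}=\frac{w_1w_2}{v_1v_2+s\sqrt{v_1^2+v_2^2-s^2}}.$$

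(c) Sets. *The infimum of $c^\star$ over pools in $\mathcal C$ is $1/(1+\tau)$, and*

$$\frac{1-\tau/B}{1+\tau}\ \le\ \kappa_{\rm set}(B)\ \le\ \frac1{1+\tau}. \tag{3}$$

*The left inequality is an equality if $K=2$ and $B$ is odd, and also if $v$ is diagonal and $K$ divides $B+1$.*

(d) Threshold. *As $\varepsilon\uparrow\varepsilon_\star$, $\kappa_{\rm score}\to0$, while $\kappa_{\rm set}(B)$ stays above $(B-1)/(2B)$. For $\varepsilon>\varepsilon_\star$, $\kappa_{\rm set}(B)\le0$.*

In terms of losses, (3) reads

$$\tfrac12\,(1-\kappa_{\rm price})\ \le\ 1-\kappa_{\rm set}(B)\ \le\ \tfrac{B+1}{2B}\,(1-\kappa_{\rm price}).$$

This holds in every cone with $0<\varepsilon<\varepsilon_\star$, with no approximation in ε. Diagonal cones with $K=B+1$ realize every $\tau\in(0,1)$. The lower bound in (3) therefore cannot be improved for any pair $(\tau,B)$.

For $K=2$, parts (a) and (b) give $\kappa_{\rm score}=\kappa_{\rm price}$, so nonlinear scores do not help. For diagonal $v$ and $K\ge3$ they help strictly (Appendix A.1).

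### 3.3 A rule that halves the loss

For a total payoff $X\in\mathbb R^K$, define

$$\Phi(X)=(1-\gamma)\frac{(q^{\circ\top}X)^2}{|q^\circ|^2}+\gamma\,X^\top G^{-1}X,\qquad \gamma=\frac{\tau B}{B+1-\tau}. \tag{4}$$

The first term rewards value at the central price. The second vanishes on the boundary of the cone, so it rewards sets whose deviations cancel. Call a $B$-set $S$ *ξ-stable* if no exchange of one member for one non-member multiplies $\Phi(r(S))$ by more than $1+2\xi/B$.

**Theorem 2 (Swap guarantee).** *Let $0<\varepsilon<\varepsilon_\star$ and $\xi\ge0$. In every pool in $\mathcal C$, every ξ-stable set satisfies*

$$\operatorname{cov}(S)\ge\frac{1-\tau/B}{(1+\tau)(1+\xi)}.$$

*For $\xi>0$, start from $S_{q^\circ}$ and make any exchange that violates stability. This process stops after at most $\log\frac1{1-\tau}\big/\log(1+2\xi/B)$ exchanges. Each search for an exchange takes $O(NBK)$ arithmetic operations.*

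A maximizer of Φ is 0-stable, which gives the lower bound in (3). Relative to the worst-case fractional ceiling, using whole examples costs at most the factor $1-\tau/B$, even when there are far more capabilities than selected examples.

The next result extends the rank-one agreement of the common rules to a guarantee in the cone. It also gives the exact completeness constants. A set is *δ-complete* if every payoff in the pool is dominated by a non-negative combination of its payoffs with total weight at most $1+\delta$. This is the definition of Anonymous (2026) with unit costs and no price cap. A cap can only lower the required δ.

**Proposition 1 (Existing rules and completeness).** *Let $0<\varepsilon<\varepsilon_\star$ and consider pools in $\mathcal C$.*

*(i) A rule that always adds a remaining candidate that is best for some price has coverage at least $e^{-2d_{12}}$. This includes fixed prices, task-wise max, round-robin, capability-level BIDS, and greedy gap maximization with a finite cap.*

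*(ii) If $v$ is diagonal and $K$ divides $B$, then on some pool round-robin has coverage at most*

$$\frac1K+\Big(1-\frac1K\Big)\frac{1-\tau/(K-1)}{1+\tau}\,e^{-d_{12}}.$$

*(iii) The set $S_q$ is δ-complete for $\delta=1/\kappa(q)-1$. The top-$B$ set of the score in Theorem 1(b) is δ-complete for $\delta=e^{d_{12}}-1$. Neither constant can be lowered.*

The bound in (ii) tends to $1/K$ as $\varepsilon\uparrow\varepsilon_\star$. Taking turns is therefore not enough to obtain Theorem 2.

### 3.4 Signed payoffs

The payoff matrices measured by Anonymous (2026) violate the cone condition. However, every finite pool lies within some distance $h>0$ of the line $\mathbb Rv$. For such pools we measure the regret

$$\operatorname{reg}(S)=\max_k\frac{b_k-r_k(S)}{Bv_k}.$$

Let $p_k=e_k/v_k$. Let $p^\circ$ and $\varrho$ be the centre and radius of the smallest Euclidean ball containing these points. Write $X_\perp$ for the component of $X$ orthogonal to $v$.

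**Theorem 3 (Additive guarantees).** *Over all pools with $\|r(z)_\perp\|\le h$, with no condition on signs or magnitudes, the following hold.*

*(a) The best price is $p^\circ$, with worst-case regret exactly $2h\varrho$.*

*(b) The score $\max_k r_k/v_k$ is optimal, with worst-case regret exactly $h\sqrt{v_1^{-2}+v_2^{-2}}$.*

*(c) Every rule has worst-case regret at least $h\varrho$. Every $B$-set for which no exchange increases*

$$p^{\circ\top}r(S)-\frac{\varrho}{2h(B+1)}\|r(S)_\perp\|^2$$

*has regret at most $(1+1/B)h\varrho$. No rule improves this bound in the equality cases of Theorem 1(c).*

## 4 The constants near rank one

For fixed $v$, the losses below have the form $C\varepsilon/v_{\min}+O(\varepsilon^2)$. Table 1 gives the supremum of $C$ over $v$ (Appendix A.6). For mean influence, the exact constant is

$$C=2\sqrt{1-2x+Kx^2},\qquad x=v_{\min}/\|v\|_1 .$$

Together with the constant $2\sqrt2$ for the worst price, this closes the gap left open in Appendix A.1 of Anonymous (2026), for every $K$.

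Table 1: **Sharp loss constants**, and guaranteed coverage for $K=4$, diagonal $v$ and $\varepsilon=0.4$.

| Rule | $\sup_v C$ | Coverage in the example |
|---|---|---|
| Any price, bound of Anonymous (2026) | $4$ | 0.012 |
| Worst price | $2\sqrt2$ | 0.040 |
| Mean influence | $2$ | 0.151 |
| Best price | $2\sqrt{1-1/K}$ | 0.151 |
| Best score | $\sqrt2$ | 0.201 |
| Best rule, $B\to\infty$ | $\sqrt{1-1/K}$ | 0.575 |

In the same example with $B=100$, every 0-stable set has coverage above 0.57, while round-robin can fall below 0.32.

## 5 DISCUSSION, LIMITATIONS AND CONCLUSION

**Discussion.** A linear ranking has two weaknesses. One is linearity, which a suitably normalized maximum removes. The other is that a ranking accepts all copies of one payoff before any copy of a lower-ranked one. No choice of score removes this. The potential (4) does, because it evaluates the sum of the selected payoffs.

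**Limitations.** (i) Outside the stated equality cases, (3) determines $\kappa_{\rm set}(B)$ only within the factor $1-\tau/B$. (ii) The optimal rules use $v$ and ε, or $v$ and $h$. (iii) We do not study the expected payoffs of randomized scores. (iv) Theorem 3 applies to every matrix, but its bounds are weak when $h$ is large. (v) All guarantees concern first-order payoffs. We ran no experiments and make no claim about trained accuracy.

**Conclusion.** In a positive ε-cone, the circumradius of the capabilities determines what a price can guarantee, and their diameter determines what a score can guarantee. At large budgets, choosing the examples jointly recovers half of the best price's worst-case loss, and no rule recovers more.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been checked by a proof assistant, and the numerical values were evaluated from the formulas without running code.

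## A PROOFS

### A.1 Coordinates and the central price

In this subsection $0<\varepsilon<\varepsilon_\star$.

**Lemma 1 (Coordinates at a price).** *Let $q$ be a price with $|q|=1$. There are linear coordinates $x\mapsto(t,y)\in\mathbb R\times\mathbb R^{K-1}$ in which*

$$t=q^\top x,\qquad x^\top G^{-1}x=t^2-\|y\|^2,\qquad \mathcal C=\{t>0,\ \|y\|\le t\}.$$

*Moreover, $q^\top Gq'\ge|q'|$ for every price $q'$, so $d$ is well defined. With $\alpha_k=(Gq)_k>0$, there are vectors $\pi_k$ such that*

$$x_k=\alpha_k(t+\langle\pi_k,y\rangle),\qquad \|\pi_k\|=\tanh d(q,e_k),\qquad G_{jk}=\alpha_j\alpha_k(1-\langle\pi_j,\pi_k\rangle). \tag{5}$$

*The weights $\lambda_k=q_k\alpha_k$ satisfy $\sum_k\lambda_k=1$ and $\sum_k\lambda_k\pi_k=0$.*

*Proof.* The matrix $G$ has one positive and $K-1$ negative eigenvalues. We can therefore complete $q$ to the columns of a matrix $F=[q,f_1,\dots,f_{K-1}]$ with $F^\top GF=J=\operatorname{diag}(1,-1,\dots,-1)$. Set $(t,y)=F^\top x$. Since $G^{-1}=FJF^\top$,

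$$t^2-\|y\|^2=x^\top G^{-1}x=\frac{(v^\top x)^2-\cos^2\phi\,\|x\|^2}{s^2\cos^2\phi}.$$

For $x\neq0$, this is non-negative exactly on $\mathcal C\cup-\mathcal C$. Every $x\in\mathcal C$ has positive entries, because its angle with $e_k$ is at most $\phi+\arccos v_k<\pi/2$. Hence $t>0$ on $\mathcal C$, which identifies the cone.

Write a price as $q'=F(\alpha,\alpha\pi)$, where $\alpha=q^\top Gq'>0$. Then $q'^\top x=\alpha(t+\langle\pi,y\rangle)$ and $|q'|^2=\alpha^2(1-\|\pi\|^2)$. This gives $\alpha\ge|q'|$ and $\|\pi\|=\tanh d(q,q')$. Applying this representation to the $e_k$ gives (5). Finally, compare coefficients in $t=\sum_kq_kx_k=\sum_k\lambda_k(t+\langle\pi_k,y\rangle)$. □

**Lemma 2 (Central price).** *The price $q^\circ$ minimizes $\max_kd(q,e_k)$. The minimum $d_\star$ satisfies $\tanh d_\star=\tau\in(0,1)$, and $d(q^\circ,e_k)=d_\star$ whenever $q_k^\circ>0$.*

*Proof.* By (2), $(Gq^\circ)_k=s^2(v_k-q_k^\circ)=s^2\min(v_k,\theta w_k)$. Hence $\cosh d(q^\circ,e_k)\le s^2\theta/|q^\circ|$, with equality on the support of $q^\circ$. Define $d_\star$ by $\cosh d_\star=s^2\theta/|q^\circ|$. The same formula gives $|q^\circ|^2=s^2\theta\,w^\top q^\circ$. Therefore

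$$\cosh d_\star=\frac{|q^\circ|}{w^\top q^\circ},\qquad \cosh^2d_\star=\frac{s^2\theta}{w^\top q^\circ},$$

so $\tanh d_\star=\tau$. For any price with $|q|=1$, Lemma 1 gives

$$\sum_kq_k^\circ w_k\cosh d(q,e_k)=q^\top Gq^\circ\ge|q^\circ|.$$

Dividing by $w^\top q^\circ$ shows that $\max_kd(q,e_k)\ge d_\star$. If $d_\star$ were zero, all $\pi_k$ at $q^\circ/|q^\circ|$ would vanish, and (5) would make $x_1$ and $x_2$ proportional on $\mathbb R^K$. So $d_\star>0$. □

We call the coordinates at $q^\circ/|q^\circ|$ *central*. In them, $\|\pi_k\|\le\tau$ for all $k$, with equality when $\lambda_k>0$.

**The regular cases.** If $K=2$ or $v$ is diagonal, then in central coordinates

$$\|\pi_k\|=\tau,\qquad\langle\pi_j,\pi_k\rangle=-\tau^2/(K-1)\quad(j\ne k). \tag{6}$$

For $K=2$, the relation $\sum\lambda_k\pi_k=0$ forces both weights to be positive and $\pi_2=-\pi_1$. For diagonal $v$, the $\alpha_k$ are equal and so are the $\lambda_k$. Then $\sum\pi_k=0$, and the off-diagonal inner products are equal by (5). This proves (6).

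In these cases,

$$\cosh d_{12}=\frac{1+\tau^2/(K-1)}{1-\tau^2},\qquad \cosh2d_\star=\frac{1+\tau^2}{1-\tau^2}.$$

So $d_{12}=2d_\star$ for $K=2$, and $d_{12}<2d_\star$ for diagonal $v$ with $K\ge3$.

### A.2 Proof of Theorem 1

(a) Scale $q$ so that $|q|=1$, and use its coordinates. On $\mathcal C$,

$$\alpha_k(1-\|\pi_k\|)\,t\le x_k\le\alpha_k(1+\|\pi_k\|)\,t.$$

The set $S_q$ maximizes the sum of $t$. Hence, for every $B$-set $S$ and any tie-breaking,

$$r_k(S_q)\ge\frac{1-\|\pi_k\|}{1+\|\pi_k\|}\,r_k(S)=e^{-2d(q,e_k)}\,r_k(S).$$

For equality, choose $k$ with the largest $\|\pi_k\|$ and let $n=\pi_k/\|\pi_k\|$. List $B$ copies of $(1,-n)$ followed by $B$ copies of $(1,n)$. The price selects the first group, which attains the bound. This proves the formula for $\kappa(q)$, and Lemma 2 gives its maximum.

For the minimum, note that $w_jw_k\le G_{jk}\le w_jw_k\cosh d_{12}$ for all $j,k$. Thus $|q|\ge w^\top q$ and $q^\top Ge_k\le(w^\top q)\,w_k\cosh d_{12}$. So $d(q,e_k)\le d_{12}$, with equality for $q=e_1$ and $k=2$.

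(b) Use the coordinates at $e_j/w_j$ and write $d=d(e_j,e_k)$. Then $t=x_j/w_j$ and $\alpha_k=w_k\cosh d$, so

$$\min_{x\in\mathcal C}\frac{x_k/w_k}{x_j/w_j}=\cosh d\,(1-\tanh d)=e^{-d(e_j,e_k)}. \tag{7}$$

It follows that $e^{-d_{12}}f(x)\le x_k/w_k\le f(x)$ on $\mathcal C$. The top-$B$ set of $f$ maximizes the sum of $f$, so its coverage is at least $e^{-d_{12}}$.

Conversely, (7) provides $x,x'\in\mathcal C$ with

$$(x_1/w_1,\ x_2/w_2)=(1,e^{-d_{12}}),\qquad (x'_1/w_1,\ x'_2/w_2)=(e^{-d_{12}},1).$$

List $B$ copies of $x$ followed by $B$ copies of $x'$. Every score selects one whole group and has coverage at most $e^{-d_{12}}$. The closed form follows from $\cosh d_{12}=v_1v_2/(w_1w_2)$.

(c) The lower bound in (3) is Theorem 2 with $\xi=0$, which is proved in A.3 from Lemmas 1 and 2 alone.

To bound $c^\star$ from below, repeat every candidate $m$ times and use budget $mB$. This multiplies each $b_k$ by $m$. A selected set, with its multiplicities divided by $m$, is a fractional selection from the original pool with the same coverage. Hence $c^\star\ge(1-\tau/(mB))/(1+\tau)$ for every $m$, and so $c^\star\ge1/(1+\tau)$.

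For the upper bounds, use central coordinates. Take $B$ copies of $(1,\pi_k/\tau)$ for each $k$ with $\lambda_k>0$. For these $k$, $b_k=\alpha_kB(1+\tau)$. Any selection, fractional or not, has a total of the form $(B,Y)$. Since $\sum\lambda_k\langle\pi_k,Y\rangle=0$, one of these $k$ has $\langle\pi_k,Y\rangle\le0$. The coverage is therefore at most $1/(1+\tau)$.

In the stated equality cases, (6) holds and $K$ divides $B+1$. Let a $B$-set contain $n_k$ copies of type $k$. Some $k$ has $n_k\le(B+1)/K-1$, and for this $k$,

$$\langle\pi_k,Y\rangle=\tau\,\frac{Kn_k-B}{K-1}\le-\tau.$$

The coverage is therefore at most $(B-\tau)/(B(1+\tau))$.

(d) As $\varepsilon\uparrow\varepsilon_\star$ we have $w_1\to0$. The first two claims follow from (b), (3) and $\tau<1$.

Now let $\varepsilon>\varepsilon_\star$. Rotate $v$ away from $e_1$ by slightly more than $\arcsin v_1$, an angle that is at most $\pi/4$. This gives $u\in\mathcal C$ with $u_1<0$ and $v^\top u>0$, so $u_j>0$ for some $j$. Take $B$ copies of $v$ and $B$ copies of $Mu$. All $b_k$ are positive. For large $M$, any set containing a copy of $Mu$ has a negative first coordinate. The only other set has coverage at most $v_j/(Mu_j)$. Let $M\to\infty$. □

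### A.3 Proof of Theorem 2

Use central coordinates, in which $\Phi(t,y)=t^2-\gamma\|y\|^2$. Put

$$\beta=1/B,\qquad \nu=1+\beta(1-\tau),$$

so that $\gamma=\tau/\nu<\tau<1$. Let $S$ be ξ-stable. We may assume $N>B$. Write the payoffs as $x^i=(t_i,y_i)$, and scale them all so that $X=r(S)=(1,Y)$. Let $\eta=\|Y\|\le1$, and define the linear function

$$L(t,y)=t-\gamma\langle Y,y\rangle .$$

Then $L(X)=\Phi(X)=1-\gamma\eta^2>0$.

**Step 1: $S$ nearly maximizes $L$.** For $i\in S$ and $j\notin S$, stability gives

$$2L(x^j-x^i)\le\gamma\|y_j-y_i\|^2-(t_j-t_i)^2+2\xi\beta L(X).$$

Because $\gamma\le1$, $\|y_i\|\le t_i$ and $\|y_j\|\le t_j$, this implies

$$L(x^j)-L(x^i)\le\gamma\big(t_it_j-\langle y_i,y_j\rangle\big)+\xi\beta L(X). \tag{8}$$

The right side is non-negative, so it also bounds the positive part of the left side.

Choose $j\notin S$ with the largest $L(x^j)$, and set

$$\Lambda=\sum_{i\in S}\max\{L(x^i),L(x^j)\}.$$

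Then $L(x^j)\le\beta\Lambda$. Also $L(r(S'))\le\Lambda$ for every $B$-set $S'$, as one sees by pairing $S'\setminus S$ with $S\setminus S'$. Summing the positive parts in (8) over $i\in S$ gives

$$\Lambda\le(1+\xi)L(X)+\gamma\big(t_j-\langle Y,y_j\rangle\big).$$

The map $a\mapsto(1+a)/(1+\gamma a)$ is increasing on $[-1,1]$, and $-\langle Y,y_j\rangle/t_j\in[-\eta,\eta]$. So the last term is at most $\sigma L(x^j)\le\beta\sigma\Lambda$, where

$$\sigma=\frac{\gamma(1+\eta)}{1+\gamma\eta}=\frac{\tau(1+\eta)}{\nu+\tau\eta}<1.$$

We conclude that every $B$-set $S'$ satisfies

$$L(r(S'))\le\frac{(1+\xi)(1-\gamma\eta^2)}{1-\beta\sigma}. \tag{9}$$

**Step 2: a polynomial form of the bound.** Fix a $B$-set $S'$ and write

$$(\zeta,W)=\frac{1-\beta\tau}{1+\xi}\,r(S').$$

By (9),

$$\nu\zeta-\tau\langle Y,W\rangle\le M_0:=(\nu-\tau\eta^2)\,\frac{1-\beta\tau}{1-\beta\sigma},$$

and $M_0>0$. Let $E=(1-\beta\sigma)(\nu+\tau\eta)=\nu-\beta\tau+\tau\eta(1-\beta)$, which is positive. Direct expansion gives

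$$\frac{1-\beta\tau}{1-\beta\sigma}=1+\frac{\beta\tau(1-\tau)(\eta-\beta)}{E},\qquad \nu-\tau\eta^2=E-\tau(1+\eta)(\eta-\beta).$$

Hence

$$M_0=M-\frac{\beta\tau^2(1-\tau)(1+\eta)(\eta-\beta)^2}{E},\qquad M:=\nu-\tau\eta^2+\beta\tau(1-\tau)(\eta-\beta).$$

In particular $M\ge M_0>0$, and

$$\|W\|\le\zeta,\qquad \nu\zeta-\tau\langle Y,W\rangle\le M. \tag{10}$$

**Step 3: a quadratic certificate.** The following identity holds for all $\zeta$ and $W$:

$$\begin{aligned}(1+\tau-\zeta)^2-\tau^2\|(1+\tau)Y-W\|^2={}&\tau^2\big(\zeta^2-\|W\|^2\big)\\&+2\tau(1+\tau)\big(M-\nu\zeta+\tau\langle Y,W\rangle\big)\\&+(1-\tau^2)\big[(\zeta-1+\beta\tau)^2+\tau^2(\eta-\beta)^2\big].\end{aligned} \tag{11}$$

Indeed, after substituting for ν and $M$, both sides expand to

$$(1+\tau)^2-2(1+\tau)\zeta+\zeta^2-\tau^2(1+\tau)^2\eta^2+2\tau^2(1+\tau)\langle Y,W\rangle-\tau^2\|W\|^2 .$$

By (10), each of the three terms on the right of (11) is non-negative.

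We claim that $\zeta<1+\tau$. Otherwise, multiply $(\zeta,W)$ by a factor in $(0,1]$ so that $\zeta=1+\tau$. This preserves (10), because $M>0$. The left side of (11) is then at most zero and the right side is positive, a contradiction.

Taking square roots in (11) now gives

$$1+\tau-\zeta\ge\tau\,\|(1+\tau)Y-W\|.$$

Since $\|\pi_k\|\le\tau$, it follows that $(1+\tau)(1+\langle\pi_k,Y\rangle)\ge\zeta+\langle\pi_k,W\rangle$ for every $k$. By (5), this says

$$(1+\tau)\,r_k(S)\ge\frac{1-\beta\tau}{1+\xi}\,r_k(S').$$

As $S'$ and $k$ were arbitrary, the coverage bound follows.

**Step 4: running time.** Let $T_0$ be the sum of $t$ over $S_{q^\circ}$. Every $B$-set has $\Phi\le T_0^2$, and the initial set has $\Phi\ge(1-\gamma)T_0^2\ge(1-\tau)T_0^2$. Each exchange multiplies Φ by more than $1+2\xi/B$, which gives the stated count. There are at most $NB$ possible exchanges. Each can be evaluated in $O(K)$ operations, because $G^{-1}$ is a multiple of the identity plus a rank-one matrix. □

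### A.4 Proof of Proposition 1

(i) Apply the guarantee of Theorem 1(a), with budget one, to the candidates remaining at step $i$. On each capability, the chosen candidate has at least $e^{-2d_{12}}$ times the largest remaining payoff. That payoff is at least the $i$-th largest in the pool. Sum over $i$.

Task-wise max and round-robin choose a maximizer of some coordinate. So does capability-level BIDS, which maximizes the largest of $K$ increasing affine functions of the individual coordinates. Greedy gap maximization maximizes $\max_{q\in Q}q^\top r(z)$, where $Q$ is its current set of supporting prices (Anonymous, 2026, Theorem 2(i)). With a finite cap, $Q$ is a compact set of non-negative vectors that contains a positive vector. The maximizing $q$ is then non-zero, and the chosen candidate is best for it.

(ii) Let $m=(1-\tau/(K-1))/(1+\tau)<1$. By (5) and (6), a positive multiple of the point with central coordinates $(1,\pi_1/\tau)$ is $x^1=(1,m,\dots,m)$. For each $j\ge2$, (7) gives $x^j\in\mathcal C$ with $x^j_j=m$ and $x^j_1=me^{-d_{12}}$. By (7) again, no coordinate of $x^j$ exceeds $m$.

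List $B$ copies of each of $x^2,\dots,x^K$, followed by $B$ copies of $x^1$. Round-robin takes $x^1$ exactly on the $B/K$ turns of capability 1. Each other pick has first coordinate $me^{-d_{12}}$. Since $b_1=B$, the bound follows.

(iii) By the guarantees at budget one, the top-ranked payoff, multiplied by $1/\kappa(q)$ or by $e^{d_{12}}$ respectively, dominates every payoff in the pool. In the two-group pools of A.2(a) and A.2(b), the selected set consists of copies of one payoff, and no smaller multiple of it dominates the other. □

### A.5 Proof of Theorem 3

Normalize prices by $q^\top v=1$. They then form the convex hull of the $p_k$. We use the standard fact that the centre of a smallest enclosing Euclidean ball is a convex combination of the given points on its boundary. In particular, $p^\circ$ is a price.

(a) Since $p_k-q\perp v$, every payoff satisfies $|(p_k-q)^\top r|\le h\|p_k-q\|$. The regret of $S_q$ is therefore at most $2h\max_k\|p_k-q\|$. For the maximizing $k$, let $n=(p_k-q)/\|p_k-q\|$. Equality holds for a pool with $q^\top r=0$ throughout, which lists $B$ payoffs with $r_\perp=-hn$ before $B$ payoffs with $r_\perp=hn$. Minimizing over $q$ gives the claim.

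(b) Let $\ell=\|p_1-p_2\|=\max_{j,k}\|p_j-p_k\|$ and $f(r)=\max_jp_j^\top r$. Then $f(r)-h\ell\le p_k^\top r\le f(r)$, so the regret is at most $h\ell$.

Conversely, choose $x$ with $x_\perp=h(p_1-p_2)/\ell$ and $(p_1+p_2)^\top x=0$. Then $p_1^\top x=-p_2^\top x=h\ell/2$. On $B$ copies of $x$ followed by $B$ copies of $-x$, every score has regret at least $h\ell$.

(c) Set $t=p^{\circ\top}r/(h\varrho)$, $y=r_\perp/h$ and $\pi_k=(p_k-p^\circ)/\varrho$. Then

$$\|y\|\le1,\qquad\|\pi_k\|\le1,\qquad r_k/v_k=h\varrho\,(t+\langle\pi_k,y\rangle).$$

For a set with total $(T,Y)$, the potential is a positive multiple of $T-\frac\mu2\|Y\|^2$, where $\mu=1/(B+1)$.

Let $S$ be a local maximum. Put $\eta=\|Y\|$ and $L(t,y)=t-\mu\langle Y,y\rangle$. For $i\in S$ and $j\notin S$,

$$L(t_j,y_j)-L(t_i,y_i)\le\tfrac\mu2\|y_j-y_i\|^2\le\mu(1-\langle y_i,y_j\rangle).$$

The last expression is non-negative. Choose the non-member $j$ with the largest $L$ and sum positive parts over $i$, as in Step 1 of A.3. For any $B$-set with total $(T',Y')$, this gives

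$$T'-T\le\mu\big(\langle Y,Y'-Y\rangle+B+\eta\big).$$

Let $g=\|Y'-Y\|$. Since $\|Y'\|\le B$, we have $2\langle Y,Y'-Y\rangle\le B^2-\eta^2-g^2$. Using $2\eta-\eta^2\le1$, we obtain

$$T'-T+\langle\pi_k,Y'-Y\rangle\le\frac{(B+1)^2-g^2}{2(B+1)}+g\le B+1.$$

Multiplying by $h\varrho/B$ gives the upper bound.

For the lower bounds, take $B$ copies of $(t,y)=(0,\pi_k)$ for each $k$ with $\|\pi_k\|=1$. The regret on such a capability is $h\varrho(1-\langle\pi_k,Y\rangle/B)$. The origin is a convex combination of these $\pi_k$, so one of them has $\langle\pi_k,Y\rangle\le0$. In the equality cases, the $\pi_k$ form a regular simplex, and the counting argument of A.2(c) gives $\langle\pi_k,Y\rangle\le-1$ for some $k$. □

### A.6 The constants in Table 1

Fix $v$. For prices with $q^\top v=q'^\top v=1$, (1) becomes

$$\cosh d(q,q')=\frac{1-s^2q^\top q'}{\sqrt{(1-s^2\|q\|^2)(1-s^2\|q'\|^2)}}=1+\tfrac12s^2\|q-q'\|^2+O(s^4).$$

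Hence $d(q,q')=\varepsilon\|q-q'\|+O(\varepsilon^2)$, uniformly over such prices. By Theorem 1, the constant $C$ equals

- $2v_1\max_k\|p_k-q\|$ for a price $q$;
- $2v_1\ell$ for the worst price and $v_1\ell$ for the best score, where $\ell=\sqrt{v_1^{-2}+v_2^{-2}}$;
- $2v_1\varrho$ for the best price and $v_1\varrho$ for the best rule as $B\to\infty$.

Clearly $v_1\ell\le\sqrt2$. The squared distance from $p_k$ to the centroid of the $p_j$ is

$$(1-1/K)^2v_k^{-2}+K^{-2}\sum_{j\ne k}v_j^{-2}\le(1-1/K)\,v_1^{-2},$$

so $v_1\varrho\le\sqrt{1-1/K}$. Both bounds are equalities for diagonal $v$.

For mean influence, $q=\mathbf 1/\|v\|_1$. With $x=v_1/\|v\|_1\le1/K$ and $a=v_1/v_k\in(0,1]$, we have $v_1^2\|p_k-q\|^2=a^2-2xa+Kx^2$. This is convex in $a$, and its value at 1 is at least its value at 0. The maximum over $k$ is therefore $1-2x+Kx^2$. This quantity is below 1 and tends to 1 as $v_1\to0$. □
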